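\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\fmin}{f_{\min}}
\newcommand{\dev}[1]{\bigl|\,|\cC(#1)|-|\cC^*(#1)|\,\bigr|}

\title{A Short Proof of Non-Asymptotic Efficiency in\\ Conformalized Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Conformalized quantile regression returns intervals with guaranteed coverage, and its efficiency is judged by how far their length lies from that of an oracle interval. For linear models trained by SGD, Yao, He and Gastpar bounded the expected deviation by $\mathcal O(1/\sqrt n+1/(\alpha^2n)+1/\sqrt m+\exp(-\alpha^2m))$, where $n$ and $m$ are the training and calibration sizes and $\alpha$ is the miscoverage level. We give a one-page proof, including the SGD analysis, of the stronger bound $\mathcal O(1/\sqrt n+\sqrt{\alpha/m})$. Each calibration score lies between two nondecreasing functions of a uniform random variable, so one uniform order statistic controls the conformal threshold. Neither the distribution of the scores nor a concentration inequality is needed. Uniformity in $\alpha$ uses a condition implicit in the original proof: predictions stay in the response range. We show that this condition cannot be dropped when $\alpha$ varies with $n$, and that it is unnecessary when $\alpha$ is fixed.
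\end{abstract}

\section{Introduction}

A prediction that informs a costly decision should come with a statement of its uncertainty. \emph{Conformal prediction} supplies one in the form of a set $\cC(X)$ containing the response $Y$ with probability at least $1-\alpha$ \citep{vovk2005}. Its \emph{split} version fits a model on $n$ observations and calibrates it on $m$ others. In \emph{conformalized quantile regression} (CQR; \citealp{romano2019}) the model consists of a lower and an upper conditional quantile. In \emph{conformalized median regression} (CMR) it is a conditional median.

Coverage alone does not make an interval useful, so one also asks for \emph{efficiency}: the length should be close to that of the interval $\cC^*(X)$ between the true conditional quantiles. The main result of \citet[Theorem~3.2]{yao2026} concerns well-specified linear CQR trained by stochastic gradient descent (SGD). It states that, for $0<\alpha\le1/2$ and $m>8H/\alpha$,
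\begin{equation}\label{eq:yhg}
\E\,\dev{X}=\mathcal O\bigl(n^{-1/2}+(\alpha^2n)^{-1}+m^{-1/2}+\exp(-\alpha^2m)\bigr),
\end{equation}
where $H\ge1$ is the ratio of the upper and lower bounds on the conditional density.

That proof, like the later analyses of \citet{zhai2026} and \citet{isaev2026}, works with the distribution function of a nonconformity score. One shows that this function grows linearly in a window, applies a concentration inequality inside the window, and deals separately with a threshold that falls outside it. The window shrinks with $\alpha$, which is the origin of the second and fourth terms in \eqref{eq:yhg}. We replace all three steps by a deterministic comparison of each score with the conditional rank of its response.

\paragraph{Contributions.}
\begin{itemize}[leftmargin=15pt]
\item \textbf{A short proof for CQR.} On every sample, the length deviation is bounded in terms of the training error and a single uniform order statistic (Proposition~\ref{prop:path}). The mean and variance of that statistic finish the calibration analysis. The whole proof occupies Appendices~\ref{app:sgd}--\ref{app:main}.
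\item \textbf{A stronger bound.} The argument gives $\mathcal O(n^{-1/2}+\sqrt{\alpha/m})$ with explicit constants, whenever the conformal threshold is finite (Theorem~\ref{thm:main}). The result for CMR follows from the same inequality (Theorem~\ref{thm:cmr}).
\item \textbf{The role of the response range.} The proof of \eqref{eq:yhg} takes all linear predictions to lie in the response range. We state this condition explicitly. Without it, we still prove \eqref{eq:yhg} for each fixed $\alpha$, and show that it can fail when $\alpha$ varies with $n$ (Proposition~\ref{prop:range}).
\end{itemize}

\section{Preliminaries}

\paragraph{Conditional quantiles.}
Let $F_x$ be the distribution function of $Y$ given $X=x$, and let $q_\gamma(x):=\inf\{y:F_x(y)\ge\gamma\}$ for $\gamma\in(0,1)$. If every $F_x$ is continuous, then $F_x(q_\gamma(x))=\gamma$, and the \emph{conditional rank} $F_X(Y)$ is uniform on $[0,1]$. We abbreviate $q_-:=q_{\alpha/2}$ and $q_+:=q_{1-\alpha/2}$, and write $\wedge$ and $\vee$ for minimum and maximum.

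\paragraph{Order statistics.}
The $k$-th smallest of $z_1,\dots,z_m$ is denoted by $z_{(k)}$. It is nondecreasing in each $z_j$. If $h$ is nondecreasing, the $k$-th smallest of the numbers $h(z_j)$ is $h(z_{(k)})$. For independent uniform variables $U_1,\dots,U_m$ on $[0,1]$, the law of $U_{(k)}$ is $\mathrm{Beta}(k,m+1-k)$ \citep{david2003}, so
\begin{equation}\label{eq:beta}
\E\,U_{(k)}=p:=\frac{k}{m+1},\qquad \operatorname{Var}U_{(k)}=\frac{p(1-p)}{m+2}.
\end{equation}

\section{Analysis of Conformalized Quantile Regression}

\subsection{Problem Setup}\label{sec:setup}

\paragraph{Data model.}
The $n$ training pairs, the $m$ calibration pairs and the test pair are i.i.d.\ on $\cX\times\cY$. Here $\cY=[y_{\min},y_{\max}]$, and $\cX\subset\R^d$ lies in the Euclidean ball of radius $B$ about the origin. Put $G^2:=\E\|X\|^2\le B^2$.

\paragraph{Learning algorithm.}
The parameter set $\Theta\subset\R^d$ is convex and compact, with $\|\theta\|\le K$ on $\Theta$. To estimate $q_\gamma$, start at any $\theta_0\in\Theta$ and run projected SGD on the pinball loss over the training pairs:
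\begin{equation}\label{eq:sgd}
\theta_i=\Pi_\Theta(\theta_{i-1}-\eta_ig_i),\qquad
g_i=\bigl(\mathbf 1\{Y_i<\theta_{i-1}^\top X_i\}-\gamma\bigr)X_i,\qquad i=1,\dots,n.
\end{equation}
The output is $\theta_n(\gamma)$. The step sizes $\eta_i$ are specified below.

\paragraph{Calibration.}
Let $k:=\lceil(1-\alpha)(m+1)\rceil$. Throughout, $\alpha\in(0,1)$ and $\alpha(m+1)\ge1$; the latter is equivalent to $k\le m$. Given fitted endpoints $t_-,t_+:\cX\to\R$, CQR scores the calibration pairs and forms an interval by
\begin{equation}\label{eq:cqr}
S_j:=\bigl(t_-(X_j)-Y_j\bigr)\vee\bigl(Y_j-t_+(X_j)\bigr),\qquad
\cC(x):=\bigl[t_-(x)-S_{(k)},\;t_+(x)+S_{(k)}\bigr].
\end{equation}
An interval with reversed endpoints is empty. CQR-SGD takes $t_-(x)=\theta_n(\alpha/2)^\top x$ and $t_+(x)=\theta_n(1-\alpha/2)^\top x$. The oracle interval is $\cC^*(x):=[q_-(x),q_+(x)]$.

\subsection{Theoretical Results}

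The following assumptions are taken from \citet{yao2026}.

\begin{assumption}[Linear quantiles]\label{as:lin}
For $\gamma\in\{\alpha/2,1-\alpha/2\}$, some $\theta^*(\gamma)\in\Theta$ satisfies $q_\gamma(x)=\theta^*(\gamma)^\top x$ on $\cX$.
\end{assumption}

\begin{assumption}[Nondegenerate design]\label{as:cov}
$\E[XX^\top]\succeq\lambda_{\min}I$ with $\lambda_{\min}>0$.
\end{assumption}

\begin{assumption}[Density bounds]\label{as:den}
Every $F_x$ has a density whose values on $\cY$ lie in $[\fmin,f_{\max}]\subset(0,\infty)$.
\end{assumption}

We also use their step sizes, $\eta_i=1/(\mu i)$ with $\mu:=\lambda_{\min}\fmin$. They further assume continuous densities, which we do not need. Both the training and the calibration analysis rest on one consequence of Assumption~\ref{as:den}:
\begin{equation}\label{eq:growth}
F_x(y')-F_x(y)\ge\fmin\,(y'-y)\qquad\text{for all } y\le y' \text{ in }\cY.
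\end{equation}

To obtain strong convexity in the proof of their Theorem~3.1, \citet{yao2026} apply the density lower bound at $\theta^\top x$ for every $\theta\in\Theta$. That step presupposes the \emph{range condition}
\begin{equation}\label{eq:range}
\theta^\top x\in\cY\qquad\text{for all }\theta\in\Theta,\ x\in\cX. \tag{R}
\end{equation}
Their normalization $K\le(|y_{\min}|\vee|y_{\max}|)/B$ implies \eqref{eq:range} when $\cY$ is symmetric about zero. In general, \eqref{eq:range} can be arranged by shrinking $\Theta$ to $\{\theta\in\Theta:\theta^\top x\in\cY\text{ for all }x\in\cX\}$, which is convex and compact and contains both true parameters. It therefore places no further restriction on the data distribution. Section~\ref{sec:alpha} treats parameter sets that violate it.

\begin{theorem}[Training error]\label{thm:sgd}
Let $\gamma\in(0,1)$, and suppose that $q_\gamma(x)=\theta^*(\gamma)^\top x$ on $\cX$ with $\theta^*(\gamma)\in\Theta$. Under Assumptions~\ref{as:cov} and~\ref{as:den} and condition \eqref{eq:range}, for all $n\ge1$,
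\[
\E\|\theta_n(\gamma)-\theta^*(\gamma)\|^2\le\frac{G^2}{\mu^2n}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:sgd}. For calibration, fold the conditional rank of each calibration pair about $1/2$:
\[
U_j:=\bigl|2F_{X_j}(Y_j)-1\bigr|,\qquad j=1,\dots,m.
\]
These variables are independent and uniform on $[0,1]$, and do not involve the fitted model.

\begin{proposition}[Calibration by one order statistic]\label{prop:path}
Let Assumption~\ref{as:den} hold, and let $t_\pm$ be any functions with $|t_\pm-q_\pm|\le\varepsilon$ on $\cX$. For every calibration sample and every $x\in\cX$, the interval \eqref{eq:cqr} satisfies
\begin{equation}\label{eq:path}
\dev{x}\le4\varepsilon+\frac{|U_{(k)}-(1-\alpha)|}{\fmin}.
\end{equation}
\end{proposition}

The reason is that, on the scale of conditional ranks, the oracle interval is $[\alpha/2,1-\alpha/2]$ for every $x$, and the score relative to it is exactly $(U_j-(1-\alpha))/2$. Returning to the response scale preserves signs and, by \eqref{eq:growth}, stretches distances by a factor of at most $1/\fmin$. The proof is in Appendix~\ref{app:path}.

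\begin{theorem}[Efficiency of CQR-SGD]\label{thm:main}
Under Assumptions~\ref{as:lin}--\ref{as:den} and condition \eqref{eq:range}, for all $n\ge1$, $\alpha\in(0,1)$ and $m\ge1/\alpha-1$,
\begin{equation}\label{eq:main}
\E\sup_{x\in\cX}\dev{x}\le\frac{4\sqrt2\,BG}{\lambda_{\min}\fmin\sqrt n}+\frac1{\fmin}\sqrt{\frac{2\alpha}{m+1}}.
\end{equation}
\end{theorem}

Since $m>8H/\alpha$ implies $m\ge1/\alpha-1$, this proves \eqref{eq:yhg} with a constant independent of $(n,m,\alpha)$. Figure~\ref{fig:outline} shows how the pieces combine, and Appendix~\ref{app:main} completes the proof.

\begin{figure}[ht]
\centering
\fbox{\begin{minipage}{0.93\textwidth}
\[
\E\sup_x\dev{x}\ \overset{\text{Prop.~\ref{prop:path}}}{\le}\
\underbrace{4B\,\E\max_\gamma\|\theta_n(\gamma)-\theta^*(\gamma)\|}_{\mathcal O(1/\sqrt n)\text{ by Thm.~\ref{thm:sgd}}}
\;+\;\underbrace{\fmin^{-1}\,\E|U_{(k)}-(1-\alpha)|}_{\mathcal O(\sqrt{\alpha/m})\text{ by \eqref{eq:beta}}}
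\]
\end{minipage}}
\caption{The proof of Theorem~\ref{thm:main} in outline.}
\label{fig:outline}
\end{figure}

\begin{remark}
Proposition~\ref{prop:path} applies to any learner, linear or not. It is an equality when $\varepsilon=0$ and $Y$ given $X$ is uniform on $\cY$ with density $\fmin$.
\end{remark}

\subsubsection{Dependence on the Miscoverage Level}\label{sec:alpha}

\paragraph{With the range condition.}
The right side of \eqref{eq:main} is $\mathcal O(n^{-1/2}+m^{-1/2})$ for all $\alpha\ge1/(m+1)$. Thus the slower regimes that \eqref{eq:yhg} allows for small $\alpha$ do not occur in this setting.

\paragraph{Without the range condition.}
The bound \eqref{eq:yhg} can be read with $\alpha$ fixed as $n,m\to\infty$, or with $\alpha$ varying along with them. The next result settles both readings for a general $\Theta$. It is proved in Appendix~\ref{app:range} and is not used for Theorem~\ref{thm:main}.

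\begin{proposition}[General parameter sets]\label{prop:range}
Suppose only that Assumptions~\ref{as:lin}--\ref{as:den} hold.
\begin{enumerate}[label=(\roman*),leftmargin=22pt]
\item The bound \eqref{eq:main} holds with its first term multiplied by $\sqrt{\kappa_n}$, where $\kappa_n$ does not depend on $m$ and $\kappa_n\to1$ as $n\to\infty$ with $\alpha$ fixed. In particular, \eqref{eq:yhg} holds for each fixed $\alpha$.
\item There is an instance with $K=(|y_{\min}|\vee|y_{\max}|)/B$ and $\theta_0=0$ in which, for $m=n$ and $\alpha=n^{-1/4}$, the left side of \eqref{eq:yhg} is $\Omega(n^{-1/4})$, while the right side is $\mathcal O(n^{-1/2})$.
\end{enumerate}
\end{proposition}

\section{Analysis of Conformalized Median Regression}

\subsection{Problem Setup}
CMR-SGD runs \eqref{eq:sgd} once, with $\gamma=1/2$, and sets $t(x):=\theta_n(1/2)^\top x$. Its interval $\cC(x)$ is centered at $t(x)$. The radius is the $k$-th smallest of the calibration residuals $|Y_j-t(X_j)|$.

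\subsection{Theoretical Results}
The next assumption combines Assumptions~4.1 and~4.2 of \citet{yao2026}.

\begin{assumption}[Linear median, symmetric quantiles]\label{as:cmr}
There are $\theta^*(1/2)\in\Theta$ and $\zeta>0$ such that $q_{1/2}(x)=\theta^*(1/2)^\top x$ and $q_\pm(x)=q_{1/2}(x)\pm\zeta$ on $\cX$.
\end{assumption}

\begin{theorem}[Efficiency of CMR-SGD]\label{thm:cmr}
Under Assumptions~\ref{as:cov}, \ref{as:den} and~\ref{as:cmr} and condition \eqref{eq:range}, CMR-SGD satisfies \eqref{eq:main}. Without \eqref{eq:range}, it satisfies \eqref{eq:main} with the first term multiplied by a constant independent of $(n,m,\alpha)$.
\end{theorem}

This implies Theorem~4.1 of \citet{yao2026}. The proof is in Appendix~\ref{app:cmr}.

\section{Related Works}

\paragraph{Quantile regression and SGD.}
Regression with the pinball loss is due to \citet{koenker1978}. The recursion behind Theorem~\ref{thm:sgd} is the standard one for strongly convex SGD \citep{nemirovski2009,rakhlin2012}. \citet{yao2026} compute the Hessian of the risk, invoke an excess-risk bound of \citet{rakhlin2012}, and convert it into a parameter bound. We insert \eqref{eq:growth} directly into the recursion, so the risk is never differentiated. For Proposition~\ref{prop:range}(i) we borrow the idea of a Lyapunov function that is polynomial near the optimum and exponential far from it \citep{gadat2023,zhang2025}.

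\paragraph{Efficiency of conformal prediction.}
Comparing fitted scores with oracle scores goes back to \citet{lei2018} and, for CQR, to \citet{sesia2020}. The closest argument to ours is that of \citet{zhai2026}. Their inequality~(1) bounds the length deviation, on every sample, by $4\varepsilon+2|S^*_{(k)}|$, where the $S^*_j$ are the scores built from the true quantiles. Our treatment of $\varepsilon$ in Proposition~\ref{prop:path} is the same as theirs.

The difference lies in the calibration error. To control $S^*_{(k)}$, \citet{zhai2026} use linear growth of the oracle score distribution function in a window, verified separately from the conditional density. Concentration of the empirical distribution function then gives a tail bound within the window, and a moment condition on the score is added to reach a bound in expectation. Their result covers dependent data, but it fixes $\alpha$, and its constant and minimal calibration size depend on $\alpha$ and on the window. In the present setting, the pointwise inequality \eqref{eq:sandwich} and the two moments \eqref{eq:beta} take the place of these steps and give the dependence on $\alpha$ directly.

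\citet{isaev2026} prove high-probability $L^p$ bounds under weaker, local assumptions. They also confine the threshold to a window, and their condition~(9) for doing so requires $m$ to be at least of order $\alpha^{-2}$. \citet{zhang2026} treat contaminated samples under a local lower bound on the score density.

\paragraph{Ranks in conformal prediction.}
Up to a factor of two, $U_j$ is the population version of the score of distributional conformal prediction \citep{chernozhukov2021}. That method estimates the rank in order to build an interval. Here the rank is used only to analyze the CQR score. The Beta law is a familiar description of conformal coverage \citep{vovk2012,angelopoulos2024}, and \citet{das2026} use moments of uniform order statistics in asymptotic expansions for choosing the data split.

\section{Limitations and Discussion}

The proof avoids localization because \eqref{eq:growth} holds on all of $\cY$. This is part of the model of \citet{yao2026}, but it excludes unbounded responses, which the local analyses above allow. We make no claim that the training term in \eqref{eq:main} is optimal in $\alpha$ or in the design constants. Finally, the step sizes depend on $\lambda_{\min}\fmin$. Our bounds do not address tuned learning rates, such as those with which \citet{yao2026} observe an empirical dependence on $\alpha$.

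\section{Conclusion}

A single growth inequality for the conditional distribution function controls both stages of CQR-SGD. In training it pulls the iterates toward the true parameter. In calibration it ties the threshold to a uniform order statistic. Together these give the efficiency theorem of \citet{yao2026} in the sharper form $\mathcal O(n^{-1/2}+\sqrt{\alpha/m})$.

\appendix

\section{Proofs for CQR}

\subsection{Proof of Theorem~\ref{thm:sgd}}\label{app:sgd}

Write $\theta^*=\theta^*(\gamma)$, $\delta_i:=\theta_i-\theta^*$, $a_i:=\E\|\delta_i\|^2$ and $c:=G^2/\mu^2$. The pair $(X_i,Y_i)$ is independent of $\theta_{i-1}$, and $\gamma=F_x(\theta^{*\top}x)$ for every $x$. Hence \eqref{eq:range} and \eqref{eq:growth} give
\[
\E[\delta_{i-1}^\top g_i\mid\theta_{i-1}]
=\E_X\Bigl[\bigl(F_X(\theta_{i-1}^\top X)-F_X(\theta^{*\top}X)\bigr)\,\delta_{i-1}^\top X\Bigr]
\ge\fmin\,\E_X\bigl[(\delta_{i-1}^\top X)^2\bigr]\ge\mu\|\delta_{i-1}\|^2 .
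\]
Projection onto $\Theta$ does not increase the distance to $\theta^*$, so $\|\delta_i\|^2\le\|\delta_{i-1}-\eta_ig_i\|^2$. Expanding the square and using $\|g_i\|\le\|X_i\|$, we obtain
\begin{equation}\label{eq:rec}
a_i\le\Bigl(1-\frac2i\Bigr)a_{i-1}+\frac{c}{i^2}.
\end{equation}
For $i=1$ this gives $a_1\le c$. For $i\ge2$ it gives $i(i-1)a_i\le(i-1)(i-2)a_{i-1}+c$, and summing over $i=2,\dots,n$ yields $n(n-1)a_n\le(n-1)c$. Thus $a_n\le c/n$ for all $n\ge1$. \qed

\medskip
The same proof covers any conditionally unbiased stochastic subgradient with $\E\|g_i\|^2\le G^2$, such as a mini-batch average, with $n$ counting the steps.

\subsection{Proof of Proposition~\ref{prop:path}}\label{app:path}

Fix a calibration index $j$, and put
\[
v:=\frac{\alpha/2-F_{X_j}(Y_j)}{\fmin},\qquad
w:=\frac{F_{X_j}(Y_j)-(1-\alpha/2)}{\fmin},\qquad
W_j:=v\vee w=\frac{U_j-(1-\alpha)}{2\fmin}.
\]
By \eqref{eq:growth}, for any $y,y'\in\cY$ the difference $y'-y$ lies between $0$ and $(F_x(y')-F_x(y))/\fmin$. Since $Y_j$ and $q_\pm(X_j)$ belong to $\cY$,
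\[
v\wedge0\le q_-(X_j)-Y_j\le v\vee0,\qquad
w\wedge0\le Y_j-q_+(X_j)\le w\vee0 .
\]
Replacing $q_\pm$ by $t_\pm$ moves each middle term by at most $\varepsilon$. Taking the maximum of the two chains therefore gives
\begin{equation}\label{eq:sandwich}
(W_j\wedge0)-\varepsilon\le S_j\le(W_j\vee0)+\varepsilon .
\end{equation}
Both bounds are nondecreasing functions of $W_j$, and these functions are the same for every $j$. So \eqref{eq:sandwich} also holds with $W_{(k)}$ and $S_{(k)}$ in place of $W_j$ and $S_j$. In particular, $|S_{(k)}|\le|W_{(k)}|+\varepsilon$.

Finally, $|\cC(x)|=(t_+(x)-t_-(x)+2S_{(k)})\vee0$ and $|\cC^*(x)|=q_+(x)-q_-(x)\ge0$. As $z\mapsto z\vee0$ is $1$-Lipschitz, these lengths differ by at most $2\varepsilon+2|S_{(k)}|\le4\varepsilon+2|W_{(k)}|$, which is \eqref{eq:path}. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Apply Proposition~\ref{prop:path} with $\varepsilon:=B\max_{\gamma\in\{\alpha/2,1-\alpha/2\}}\|\theta_n(\gamma)-\theta^*(\gamma)\|$. By Theorem~\ref{thm:sgd},
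\[
\E\,\varepsilon^2\le\frac{2B^2G^2}{\mu^2n}.
\]
In \eqref{eq:beta}, the choice of $k$ gives $0\le p-(1-\alpha)\le1/(m+1)\le\alpha$. Therefore
\[
\E\bigl(U_{(k)}-(1-\alpha)\bigr)^2=\frac{p(1-p)}{m+2}+\bigl(p-(1-\alpha)\bigr)^2\le\frac{2\alpha}{m+1}.
\]
Take the supremum over $x$ and then the expectation in \eqref{eq:path}. Bounding each first moment by the square root of the second gives \eqref{eq:main}. \qed

\subsection{Proof of Proposition~\ref{prop:range}}\label{app:range}

\paragraph{Part (i).}
Keep the notation of Appendix~\ref{app:sgd}, and let $r:=(\gamma\wedge(1-\gamma))/(Bf_{\max})$. Then $q_\gamma(x)$ is at distance at least $Br$ from both ends of $\cY$. For $\delta=\delta_{i-1}$, put $u:=\|\delta\|$ and $s:=r/(r+u)\in(0,1]$. Since $\|s\delta\|\le r$, we have $(\theta^*+s\delta)^\top x\in\cY$. Monotonicity of $F_x$ and \eqref{eq:growth} give
\[
\bigl(F_x(\theta_{i-1}^\top x)-\gamma\bigr)\delta^\top x
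\ge\bigl(F_x((\theta^*+s\delta)^\top x)-\gamma\bigr)\delta^\top x
\ge s\fmin(\delta^\top x)^2 .
\]
Hence $\E[\delta^\top g_i\mid\theta_{i-1}]\ge s\mu u^2$.

To cancel the factor $s$, use $\Phi(z):=\varphi(\|z\|)$ with $\varphi(u):=u^2e^{2u/r}$ in place of $\|z\|^2$. Its gradient at $\delta$ is $2s^{-1}e^{2u/r}\delta$, so
\[
\E[\nabla\Phi(\delta)^\top g_i\mid\theta_{i-1}]\ge2\mu\,\Phi(\delta).
\]
The function $\Phi$ is $C^2$, with Hessian $2I$ at the origin. At $z\ne0$, each Hessian eigenvalue equals $\varphi''(\|z\|)$ or $\varphi'(\|z\|)/\|z\|$. Both are at most $\varphi''(\|z\|)$, because $\varphi'(0)=0$ and $\varphi''$ is increasing. Since $\varphi$ is increasing, $\Phi(\delta_i)\le\Phi(\delta_{i-1}-\eta_ig_i)$. Now use Taylor's formula, the bound $\|g_i\|\le\|X_i\|\le B$, and the independence of $X_i$ and $\delta_{i-1}$. For $b_i:=\E\,\Phi(\delta_i)$ they yield
\[
b_i\le\Bigl(1-\frac2i\Bigr)b_{i-1}+\frac{cL_i}{i^2},\qquad
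L_i:=\tfrac12\,\E\,\varphi''\bigl(\|\delta_{i-1}\|+\eta_iB\bigr)\le L:=\tfrac12\,\varphi''(2K+B/\mu).
\]
Summing as after \eqref{eq:rec}, we get
\begin{equation}\label{eq:general}
a_n\le b_n\le\frac{c\,\kappa_n(\gamma)}{n}\le\frac{cL}{n},
\end{equation}
where $\kappa_1(\gamma):=L_1$ and $\kappa_n(\gamma):=(L_2+\dots+L_n)/(n-1)$ for $n\ge2$. In particular, $\delta_n\to0$ in probability. Bounded convergence then gives $L_i\to\varphi''(0)/2=1$, so $\kappa_n(\gamma)\to1$. Repeat Appendix~\ref{app:main} with \eqref{eq:general} in place of Theorem~\ref{thm:sgd} and with $\kappa_n:=\kappa_n(\alpha/2)\vee\kappa_n(1-\alpha/2)$.

\paragraph{Part (ii).}
Let $X\equiv1$, let $Y$ be uniform on $\cY=[0,1]$, and take $\Theta=[-1,1]$ and $\theta_0=0$. Assumptions~\ref{as:lin}--\ref{as:den} hold with $B=K=\lambda_{\min}=\fmin=f_{\max}=1$, so $\eta_i=1/i$ and $|\cC^*|=1-\alpha$. Put $h_i:=1+1/2+\dots+1/i$. With $m=n$ and $\alpha=n^{-1/4}$, all large $n$ satisfy $m>8H/\alpha$ and $\alpha h_n\le1/2$.

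In the run with $\gamma=\alpha/2$ we have $\theta_1=\alpha/2$. Let $A$ be the event that the second training response is below $\alpha/2$; it has probability $\alpha/2$. On $A$ we have $\theta_2=-1/2+\alpha h_2/2$. As long as the iterate is negative, step $i$ adds exactly $\alpha/(2i)$. Hence, on $A$,
\[
\theta_n(\alpha/2)=-\frac12+\frac{\alpha h_n}{2}\le-\frac14 .
\]
Since $\theta_n(1-\alpha/2)\le1$, the interval $\cC$ is then empty or has midpoint at most $3/8$. In either case $|\cC\cap[0,1]|\le3/8+|\cC|/2$.

Given the training sample $\mathcal D$, CQR covers the test response with probability at least $1-\alpha$ \citep[Theorem~1]{romano2019}. On $A$ this forces $1-\alpha\le3/8+\E[\,|\cC|\mid\mathcal D]/2$, that is, $\E[\,|\cC|\mid\mathcal D]-|\cC^*|\ge1/4-\alpha$. Consequently
\[
\E\,\bigl|\,|\cC|-|\cC^*|\,\bigr|\ge\frac\alpha2\Bigl(\frac14-\alpha\Bigr)=\Omega(n^{-1/4}).
\]
Each of the four terms in \eqref{eq:yhg} is $\mathcal O(n^{-1/2})$ for this choice of $m$ and $\alpha$. \qed

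\section{Proofs for CMR}\label{app:cmr}

\paragraph{Proof of Theorem~\ref{thm:cmr}.}
Take $t_\pm:=t\pm\zeta$ in \eqref{eq:cqr}. Then $S_j=|Y_j-t(X_j)|-\zeta$, so $\zeta$ cancels from the endpoints and \eqref{eq:cqr} is exactly the CMR interval. By Assumption~\ref{as:cmr}, Proposition~\ref{prop:path} applies with $\varepsilon=B\|\theta_n(1/2)-\theta^*(1/2)\|$. Under \eqref{eq:range}, conclude as in Appendix~\ref{app:main}. Without \eqref{eq:range}, use \eqref{eq:general} with $\gamma=1/2$. In that case $r=1/(2Bf_{\max})$, so $L$ does not depend on $\alpha$. \qed

\end{document}
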